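\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[authoryear]{natbib}
\newtheorem{assump}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb E}

\begin{document}
\title{\bf Individualized Group Learning without Tweedie's Formula:\\ A Regret--Hellinger Inequality for Arbitrary Likelihoods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Individualized group learning, like other empirical Bayes methods, uses $K$ other individuals to imitate the Bayes rule for a target individual. The data reveal the law of $n$ observations on one individual, while the Bayes rule depends on the law of at least $n+1$. For normal and Poisson data the formulas of Tweedie and Robbins close this gap. This article shows that no such formula is needed. In any model of metric dimension $D$, suppose that two priors have marginals within Hellinger distance $\epsilon$, and let $\ell\asymp\log(1/\epsilon)$. If $n\geqslant C\ell^2(D+\ell)$, then after a simple regularization their predictive distributions are within mean squared Hellinger distance $C\ell^2(D+\ell)\epsilon^2/n$. No smoothness, identifiability or tail condition is imposed, and the Gaussian inequality of Jiang and Zhang appears as a limiting case. Consequently, with $n\gtrsim\log^3K$, nonparametric maximum likelihood attains the minimax rate up to logarithmic factors in regular analytic models, even when the likelihood is unknown. In general $n\gtrsim\log K$ is necessary. We also give a weighted-average estimator that uses no model at all and whose limiting regret is $\exp(-cn^{1/3})$ in finite-dimensional populations. These results rest on a universal bound for high-order differences of a posterior distribution.
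\end{abstract}

\noindent{\bf Keywords:} Empirical Bayes, Hellinger Distance, Hoeffding Decomposition, Individualized Inference, Jackknife, Nonparametric Maximum Likelihood

\section{Introduction}
Many data sets contain a short record on each of a large number of individuals. A decision about one of them would ideally use the Bayes rule whose prior is the distribution of the population. The individualized group learning (iGroup) method of \citet{cai} aims at this rule for a general likelihood and a general objective function. It averages over the other individuals with a weight that turns the population distribution into the predictive distribution of a replicate of the target. With the exact weight and no exogenous variables, the squared distance to the Bayes rule is of order $1/K$.

The exact weight, however, involves the joint law of an individual's record and of further observations on that same individual, and these are never seen. \citet{cai} substitute bootstrap samples. The question left open is whether the Bayes rule can really be learned at nearly the rate $1/K$ in a general model, and how long the records must be for this.

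The modern theory of empirical Bayes answers the question for special likelihoods. Its central tool is a regret--Hellinger inequality, which says that a prior fitting the observable marginal also gives good decisions. \citet{jz} proved such an inequality for normal means, with a factor $\log^3(1/\epsilon)$. It has been extended to several dimensions \citep{sg}, and there is a parallel theory for Poisson data \citep{jpw,sw,kpt}. These arguments begin with the formula of Tweedie or of \citet{robbins}, which writes the Bayes rule in terms of the marginal density. A general likelihood has no such formula. Its Bayes rule need not even be determined by the marginal.

In this article we prove a regret--Hellinger inequality for arbitrary likelihoods (Theorem \ref{thm:main}). Its only hypothesis is a bound on the dimension of the model in the sense of Le Cam and Birg\'e. It covers all priors, arbitrary exogenous variables and general objective functions, and in fixed dimension its logarithmic factor is the cube found by \citet{jz}. The replication within each record takes the place of Tweedie's formula. The key fact (Theorem \ref{thm:diff}) is that a posterior distribution is always a very smooth function of \emph{which observations are included}, however rough the likelihood is in the parameter or in the data.

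We apply these inequalities in three cases. With a known analytic likelihood, maximum likelihood over the prior is minimax up to logarithmic factors, jointly in $n$ and $K$, once $n\gtrsim\log^3K$. The same rate is attained when the likelihood is analytic but unknown. With no model at all, a signed version of the iGroup average approaches the Bayes rule up to an error smaller than every power of $n$.

Other methods also exploit replication. \citet{johns} and the Aurora method of \citet{aurora} regress one held-out observation on the rest. This learns the Bayes rule for $n-1$ observations. The remaining regret is polynomial in $1/n$; for Aurora it has order $n^{-4}$ in the normal--normal model. Our model-free estimator extrapolates such regressions in the manner of the higher-order jackknife \citep{sgo}. \citet{lecam74} and \citet{amplify} study how well extra observations can be simulated, again with errors polynomial in $1/n$. Expansions of posterior means in the weights of the observations were studied under regularity conditions by \citet{gb}.

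Two recent developments are closest to ours. \citet{cw} obtain sharp Gaussian regret--Hellinger bounds for light-tailed priors by polynomial approximation, and for those priors their logarithmic factors are better than ours. One route they describe approximates $(f-g)/(f+g)$, for two Gaussian mixtures $f$ and $g$, by polynomials. We work with the same ratio, with Hoeffding degree in place of polynomial degree, and Theorem \ref{thm:diff} supplies the approximation in every model. \citet{cdi} apply the Gaussian method to averages of non-Gaussian records. When the heterogeneity is of order $n^{-1/2}$, their rescaled error bound is $1/K+1/n$ up to logarithms, and they give a matching lower bound for that method. In this scaling our rate is $1/K$ up to logarithms, against the Bayes rule that sees the whole record. We assume an analytic model for this, whereas they need only tail conditions.

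Section \ref{sec:frame} sets up the problem and the estimators. Section \ref{sec:theory} states the results, Section \ref{sec:ex} works out three examples, and Section \ref{sec:end} discusses what remains open. All proofs are collected in the Appendix.

\section{General Framework}\label{sec:frame}
\subsection{Problem setup}
Let $\{p_\theta\}$ be a jointly measurable family of densities with respect to a $\sigma$-finite measure. All spaces are standard Borel. The parameter may be infinite-dimensional and need not be identifiable. The individuals $k=0,1,\dots,K$ are independent and identically distributed, with
$$\theta_k\mid\bm z_k\sim\pi(\cdot\mid\bm z_k),\qquad \bm x_k=(x_{k,1},\dots,x_{k,n})\mid\theta_k,\bm z_k\sim p_{\theta_k}^{\otimes n}.$$
We observe the records $\bm x_k$ and the exogenous variables $\bm z_k$, which may be absent. The prior $\pi$ is unknown, and individual $0$ is the target. The observable marginal density is
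$$f_\pi(\bm x\mid\bm z)=\int p_\theta^{\otimes n}(\bm x)\,\pi(d\theta\mid\bm z).$$

Write $[j]=\{1,\dots,j\}$ and $h^2(p,q)=\int(\sqrt p-\sqrt q)^2$, and let $\|\cdot\|_1$ be the $L^1$ or total mass norm. We use the convexity of $h^2$ and the elementary inequalities
\begin{equation}\label{eq:facts}
\begin{gathered}
h^2\leqslant\|p-q\|_1\leqslant2h,\qquad h^2\leqslant\int\frac{(p-q)^2}{p+q}\leqslant2h^2,\\
h^2(p^{\otimes r},q^{\otimes r})\leqslant rh^2,\qquad \Big(\int T(p-q)\Big)^2\leqslant2h^2\int T^2(p+q),
\end{gathered}
\end{equation}
where $h=h(p,q)$.

\begin{assump}[Dimension Assumption]\label{as:dim}
There are numbers $A,D\geqslant1$ and a pilot estimator $\tilde\theta$, computed from the first $\lceil n/2\rceil$ observations of one record, such that for all $\theta$ and $t\geqslant0$,
$$P_\theta\{nh^2(p_\theta,p_{\tilde\theta})>A(D+t)\}\leqslant e^{-t}.$$
\end{assump}

This restricts only the size of the model. By the theorem of Le Cam and Birg\'e \citep{lecam73,birge}, it holds with a numerical constant $A$ whenever the model can be covered by $e^D$ Hellinger balls of radius $(D/n)^{1/2}$. Thus $D=O(\log n)$ for any family indexed by a bounded Euclidean set and H\"older continuous in $h$. This includes discontinuous densities and supports that move with $\theta$. For a $\beta$-H\"older ball of densities on $[0,1]$ that are bounded away from zero, $D=O(n^{1/(2\beta+1)})$. Throughout we put
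$$\rho_t^2=4A(D+t)/n.$$
Unless stated otherwise, the positive constants $C,c,C_0$ depend only on $A$.

\subsection{Aggregated estimation and the predictive distribution}
Let $y$ be a replicate consisting of $r$ new observations on the target. Its predictive density is
$$m_\pi(y\mid\bm x_0,\bm z_0)=\frac{\int p_\theta^{\otimes r}(y)\,p_\theta^{\otimes n}(\bm x_0)\,\pi(d\theta\mid\bm z_0)}{f_\pi(\bm x_0\mid\bm z_0)}.$$
An objective function $M(a,y)$ defines the loss $L(a,\theta)=\int M(a,y)p_\theta^{\otimes r}(y)\,dy$, up to a term free of $a$. Following \citet{cai}, we call the Bayes rule
\begin{equation}\label{eq:target}
\Theta_0=\argmin_a\int M(a,y)\,m_\pi(y\mid\bm x_0,\bm z_0)\,dy
\end{equation}
the target estimator. Minimizers are assumed to exist and to be chosen measurably.

Without exogenous variables, the iGroup weight is the ratio of $m_\pi$ to the marginal density of $y$, taken with $r=n$. The weighted average of the objective functions of the other individuals then converges to the integral in \eqref{eq:target}. When the objective function is a sum over single observations, as for least squares, quantiles and log-likelihoods, $r=1$ gives the same target. Variances need $r=2$. The task is therefore to estimate $m_\pi$, and we measure an estimate $\hat m$ by
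$$R(\hat m)=\E\,h^2\big(\hat m,\;m_\pi(\cdot\mid\bm x_0,\bm z_0)\big).$$

\subsection{Evaluating the estimators}\label{sec:eval}
Suppose first that a model is available and that a prior $\pi'$ has been fitted. Fix an integer $\ell\geqslant1$, and put $b^2=rA(D+\ell)/n$ and $\tilde p=p_{\tilde\theta(\bm x_0)}^{\otimes r}$. The regularized predictive density is
\begin{equation}\label{eq:guard}
m^\dagger_{\pi'}=\begin{cases}m_{\pi'},&\text{if }f_{\pi'}(\bm x_0\mid\bm z_0)>0\text{ and }h(m_{\pi'},\tilde p)\leqslant2b,\\ \tilde p,&\text{otherwise.}\end{cases}
\end{equation}
So the group is trusted unless it plainly contradicts the individual's own record. Some regularization is unavoidable for unrestricted priors, even with normal data \citep{cw}.

Suppose next that no model is available and that we want $\tau(\theta_0)=\E_{\theta_0}T(x_{0,1})$ for a given function $T$. For $s<n$, the posterior mean $\Theta^{(s)}$ of $\tau(\theta_k)$ given $(x_{k,1},\dots,x_{k,s},\bm z_k)$ is also the regression function of $T(x_{k,n})$ on these variables. Let $\hat\Theta^{(s)}$ be any estimate of this regression from individuals $1,\dots,K$. With $J=\{n-j+1,\dots,n\}$, define the extrapolated estimator
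\begin{equation}\label{eq:extrap}
\hat\theta_0^{[j]}=\sum_{\emptyset\ne U\subseteq J}(-1)^{|U|+1}\,\hat\Theta^{(n-|U|)}(\bm x_{0,-U},\bm z_0),
\end{equation}
where $\bm x_{0,-U}$ omits the observations in $U$. With kernel or nearest-neighbor regression, \eqref{eq:extrap} is an average of the $T(x_{k,n})$ with individualized signed weights that sum to one.

\section{Theoretical Results}\label{sec:theory}
\subsection{Risk decomposition and the target estimator}
The overall risk of an estimator is the risk of $\Theta_0$ plus a nonnegative excess, called the regret. The following standard comparison shows that one bound on $R(\hat m)$ serves many objective functions at once.

\begin{prop}\label{prop:risk}
Let $\hat a$ minimize $\int M(a,y)\hat m(y)\,dy$.
\begin{enumerate}
\item[(i)] Suppose $M(a,y)=(a-T(y))^2$, $\sup_\theta\E_\theta T^2\leqslant V$, and $\hat m$ is a mixture of the densities $p_\theta^{\otimes r}$. Then the regret of $\hat a$ is at most $4VR(\hat m)$.
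\item[(ii)] If $0\leqslant M\leqslant1$, the regret is at most $2R(\hat m)^{1/2}$. If also every $g=M(a,\cdot)-M(\Theta_0,\cdot)$ satisfies $\int g^2m_\pi\leqslant\kappa\int g\,m_\pi$, the regret is at most $(4\kappa+2)R(\hat m)$.
\end{enumerate}
\end{prop}

\subsection{Two inequalities for arbitrary likelihoods}
Given a prior $\pi$, observations $X_1,X_2,\dots$ and a finite set $S$, let $\pi_S$ be the posterior given $(X_i)_{i\in S}$. We set $\pi_S=0$ if its normalizing constant vanishes.

\begin{thm}\label{thm:diff}
Let $p$ be any density and let $\pi$ be any prior concentrated on $\{\theta:h(p_\theta,p)\leqslant\rho\}$. If $X_1,\dots,X_j$ are independent with density $p$, then
$$\bigg\{\E\Big\|\sum_{S\subseteq[j]}(-1)^{j-|S|}\pi_S\Big\|_1^2\bigg\}^{1/2}\leqslant j!\,(10\rho)^j.$$
\end{thm}

No dimension enters this bound, and the likelihood ratios may vanish or have infinite variance. In our applications $\pi$ is itself a posterior based on the remaining observations, so that $\rho$ is roughly $(D/n)^{1/2}$. It follows that a bounded posterior mean has almost all of its Hoeffding spectrum at low degrees. This resembles the low-degree concentration of shallow Boolean circuits \citep{lmn}, and it leads to our main result.

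\begin{thm}\label{thm:main}
Suppose Assumption \ref{as:dim} holds. Let $r,\ell\geqslant1$ be integers, put $\Lambda=\ell^2(D+\ell)$, and suppose $n\geqslant C_0r\Lambda$. Let $\pi$ be the true prior, let $\pi'$ be any other prior, and set
$$\epsilon^2=\E\,h^2\big(f_\pi(\cdot\mid\bm z_0),f_{\pi'}(\cdot\mid\bm z_0)\big).$$
Then
\begin{equation}\label{eq:main}
R(m^\dagger_{\pi'})\leqslant C\,\frac{r\Lambda}{n}\,(\epsilon^2+e^{-\ell}).
\end{equation}
Without regularization, the same bound holds for $\E[h^2(m_{\pi'},m_\pi)\bm1_G]$, where the event $G=\{1/3\leqslant f_{\pi'}/f_\pi\leqslant3\}$ has probability at least $1-8\epsilon^2$. Moreover, the marginals of $n+r$ observations have mean squared Hellinger distance at most $4\epsilon^2+2e^{-\ell}$.
\end{thm}

With $\ell=\lceil2\log(1/\epsilon)\rceil$ and $D$ fixed, the bound is of order $(r/n)\,\epsilon^2\log^3(1/\epsilon)$. In words, the next observation separates two populations hardly better than an average one of the first $n$ did. The factor $1/n$ is important, because in regular problems the Bayes risk itself is at most of order $1/n$.

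\subsection{Case 1: With a known likelihood}
Theorem \ref{thm:main} converts any Hellinger rate for a fitted marginal into a rate for individualized decisions. We illustrate this with maximum likelihood. From now on $K\geqslant3$, and fitted predictive densities are regularized with $\ell=\lceil\log K\rceil$.

Let $\mathcal G$ be a class of conditional priors that contains $\pi$. Let $\hat\pi\in\mathcal G$ maximize $\sum_{k=1}^K\log f_{\pi'}(\bm x_k\mid\bm z_k)$ to within $1$. Let $e^H$ be the least number of functions $U\geqslant0$, each with $\E\int U(\bm x,\bm z_0)\,d\bm x\leqslant1+K^{-2}$, such that every $f_{\pi'}$ with $\pi'\in\mathcal G$ lies below one of them. Thus $H$ is a bracketing entropy.

\begin{thm}\label{thm:mle}
Under Assumption \ref{as:dim}, if $n\geqslant C_0r\Lambda$, then
$$R(m^\dagger_{\hat\pi})\leqslant C\,\frac{r\Lambda(H+1)}{nK}.$$
\end{thm}

For analytic families this is essentially the best possible rate.

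\begin{assump}[Analytic Likelihood Assumption]\label{as:an}
The parameter space is $[0,1]^d$. For each $x$, the map $\theta\mapsto p_\theta(x)$ extends holomorphically to the complex $\delta$-neighborhood of $[0,1]^d$, and there $\int|p_\zeta|\leqslant\exp(B|\mathrm{Im}\,\zeta|^2)$.
\end{assump}

In the next two theorems there are no exogenous variables, $r$ is fixed, and the prior is an arbitrary distribution on $[0,\lambda]^d$ with $n^{-1/2}\leqslant\lambda\leqslant1$. Up to a constant,
$$Q=(n\lambda^2)^{d/2}$$
is the number of groups that a single record can tell apart. Constants may now depend on $d,r,\delta,B$.

\begin{thm}\label{thm:known}
Suppose Assumption \ref{as:an} holds, $C\log^3K\leqslant n\leqslant K$ and $Q\leqslant K$. Let $\mathcal G$ contain all priors on $[0,\lambda]^d$. Then
$$\sup_{\pi\in\mathcal G}R(m^\dagger_{\hat\pi})\leqslant C\,\frac{Q}{nK}(\log K)^{d+4}.$$
If also $B^{-1}|\theta-\theta'|\leqslant h(p_\theta,p_{\theta'})\leqslant B|\theta-\theta'|$, then
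$$\inf_{\hat m}\sup_{\pi\in\mathcal G}R(\hat m)\geqslant c\,\frac{Q}{nK}(\log K)^{-d/2}.$$
The same lower bound holds for the squared-error regret in estimating the first coordinate of $\theta_0$.
\end{thm}

The rate $Q/(nK)$ is what one would obtain by pooling the $n$ observations of each of $K/Q$ individuals known to be identical to the target. It is attained although no two individuals need be identical.

\subsection{Case 2: With an unknown likelihood}
Since Theorem \ref{thm:main} does not use the form of the likelihood, the likelihood can be fitted as well. Let $\mathcal L$ be the class of all families $p=\{p_\theta:\theta\in[0,1]^d\}$ of Lebesgue densities on $[0,1]$ with two properties. First, $p_\theta(x)\geqslant1/B$. Second, $(x,\theta)\mapsto p_\theta(x)$ extends holomorphically, with modulus at most $B$, to the complex $\delta$-neighborhood of $[0,1]^{d+1}$.

Regard $(p,\theta)$ as the parameter. Let $\mathcal G$ consist of the priors under which $p$ is a fixed member of $\mathcal L$ and $\theta$ has any distribution on $[0,\lambda]^d$.

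\begin{thm}\label{thm:unknown}
If $C\log^3K\leqslant n\leqslant K$ and $Q\leqslant K$, then
$$\sup_{\pi\in\mathcal G}R(m^\dagger_{\hat\pi})\leqslant C\,\frac{Q}{nK}(\log K)^{d+6}.$$
\end{thm}

Here the noise need not be additive, and neither the likelihood nor the prior is identifiable. Not knowing the likelihood still costs only logarithmic factors.

\subsection{Case 3: Without a model}
In the next theorem Assumption \ref{as:dim} describes the population. The statistician knows neither the model nor the pilot estimator.

\begin{thm}\label{thm:free}
Suppose Assumption \ref{as:dim} holds and $\sup_\theta\E_\theta T^2\leqslant1$. Let $\Theta_0=\E[\tau(\theta_0)\mid\bm x_0,\bm z_0]$ and $1\leqslant j\leqslant n/2$. Let $\epsilon_K$ be the largest root mean squared error of $\hat\Theta^{(s)}$ for $\Theta^{(s)}$ at individual $0$, over $n-j\leqslant s<n$. Then for all $t\geqslant0$,
$$\big\{\E(\hat\theta_0^{[j]}-\Theta_0)^2\big\}^{1/2}\leqslant2^j\epsilon_K+2\rho_t\,j!\,(10\rho_t)^j+6\cdot2^je^{-t/2}.$$
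Hence, if $\epsilon_K\to0$ as $K\to\infty$, the limiting regret is at most $C_j\{(D+\log n)/n\}^{j+1}$, where $C_j$ depends on $A$ and $j$. It is at most $49e^{-2j}$ when $n\geqslant Cj^2(D+j)$.
\end{thm}

For Euclidean data, nearest-neighbor regression gives $\epsilon_K\to0$ with no further conditions, provided the number of neighbors tends to infinity and is $o(K)$ \citep{stone}. Taking $j=\lfloor cn^{1/3}\rfloor$ therefore gives a single estimator whose limiting regret is at most $C\exp(-2cn^{1/3})$ for all populations with $D\leqslant n^{1/3}$. The choice $j=1$ is the hold-out estimator of \citet{johns}.

\subsection{Further results for fixed $n$}
The term $e^{-\ell}$ in \eqref{eq:main} leaves a floor when $n$ is fixed and $K\to\infty$. Some floor is unavoidable, and its exact order is $e^{-\Theta(n)}$.

\begin{thm}\label{thm:floor}
Let $r=1$, and suppose there are no exogenous variables.
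\begin{enumerate}
\item[(i)] Under Assumption \ref{as:dim}, for all priors $\pi,\pi'$ and $1\leqslant j\leqslant n/2$,
$$R(m_{\pi'})\leqslant2^j\|f_\pi-f_{\pi'}\|_1+2\rho_j^{\,j}.$$
So if $D\leqslant n/(32A)$, every fit with $\E\|f_{\hat\pi}-f_\pi\|_1\to0$ satisfies $\limsup_K R(m_{\hat\pi})\leqslant Ce^{-cn}$.
\item[(ii)] For Bernoulli observations with $\theta\in[1/4,3/4]$, the minimax squared-error regret is at least $(4e)^{-2n-2}$ for every $K$.
\item[(iii)] For each $n\geqslant2$ there is a model with at most $(2n^2)^{n+1}$ elements in which $\inf_{\hat m}\sup_\pi R(\hat m)\geqslant1/8$ for every $K$.
\end{enumerate}
\end{thm}

Part (i) expands around a pilot estimate, as is done for higher-order influence functions \citep{hoif}. Identified sets that shrink exponentially are familiar in discrete panel models \citep{cfhn}. Part (ii) quantifies the non-identifiability noticed by \citet{robbins}. It shows that no estimate of the iGroup weight, by the bootstrap or otherwise, recovers the target in all models at fixed $n$. It also shows that any polynomial rate in $K$ requires $n\gtrsim\log K$. Part (iii) uses the secret sharing scheme of \citet{shamir} and shows that a dimension condition cannot be dropped. Table \ref{tab} compares the three cases.

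\begin{table}[htb]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
&Likelihood&Regime&Error\\\hline
Case 1&known, analytic&$n\gtrsim\log^3K$&$Q/(nK)$ up to logarithms\\
Case 2&unknown, analytic&$n\gtrsim\log^3K$&$Q/(nK)$ up to logarithms\\
Case 3&unknown, $D\leqslant n^{1/3}$&$K\to\infty$&$O(\exp(-cn^{1/3}))$\\\hline
\end{tabular}
\caption{What can be learned about the target estimator.}\label{tab}
\end{table}

\section{Examples}\label{sec:ex}
\subsection{Normal means}
One observation from $N(\theta,I_d)$ is equivalent, by sufficiency, to $n$ observations from $N(\theta,nI_d)$, for any $n$. Here $nh^2(p_\theta,p_{\theta'})\leqslant|\theta-\theta'|^2/4$, so the half-sample mean satisfies Assumption \ref{as:dim} on all of $\mathbb R^d$ with $A=2$ and $D=d$. Neither $\epsilon$ nor $G$ depends on $n$.

Let $\Delta(x)$ be the difference of the two posterior means at sample mean $x$. The last inequality in \eqref{eq:facts}, with $T$ linear, gives $|\Delta(x)|^2\leqslant(4n+O(1))h^2(m_\pi,m_{\pi'})$ for fixed $x$ and $r=1$. Letting $n\to\infty$ in Theorem \ref{thm:main} and using Fatou's lemma,
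$$\int_G|\Delta|^2f_\pi\leqslant C\ell^2(d+\ell)(\epsilon^2+e^{-\ell})\qquad\text{for all }\ell\geqslant1.$$
This is the $\epsilon^2\log^3(1/\epsilon)$ bound of \citet{jz}, with the restriction to $G$ in place of their truncation of the densities. The derivation uses neither Tweedie's formula nor Fourier analysis.

\subsection{Cauchy location}
For the Cauchy location family, averaging a record is useless and there is no normal approximation for its mean. Since $|1+(x-\zeta)^2|\geqslant1+(x-\mathrm{Re}\,\zeta)^2-(\mathrm{Im}\,\zeta)^2$, we have $\int|p_\zeta|\leqslant\{1-(\mathrm{Im}\,\zeta)^2\}^{-1/2}$. So Assumption \ref{as:an} holds with $\delta=1/2$. The Fisher information is finite and positive, so $h(p_\theta,p_{\theta'})\asymp|\theta-\theta'|$ on $[0,1]$. The median of $r=5$ observations is unbiased for $\theta$ and has finite variance. By Proposition \ref{prop:risk} and Theorem \ref{thm:known}, the minimax regret for $\theta_0$ is $\lambda/(K\sqrt n)$ up to logarithmic factors, for $C\log^3K\leqslant n\leqslant K$.

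\subsection{Value at risk}
\citet{cai} estimate an individual's value at risk by aggregating the objective function $M(a,y)=(y-a)(\alpha-\bm1_{\{y\leqslant a\}})$. Suppose that returns are independent given $\theta$, are scaled to $[0,1]$, and follow an unknown member of $\mathcal L$. Then $M$ is $1$-Lipschitz in $a\in[0,1]$, and the excess posterior loss is at least $(a-\Theta_0)^2/(2B)$. Proposition \ref{prop:risk}(ii) applies with $\kappa=2B$. The $\alpha$-quantile of $m^\dagger_{\hat\pi}$ thus has the regret rate of Theorem \ref{thm:unknown}, for every $\alpha$ and from a single fit.

\section{Conclusion and Discussion}\label{sec:end}
Once each individual has polylogarithmically many observations, learning the Bayes rule for an individual is essentially no harder than fitting the distribution of the observed records. This holds for every likelihood of moderate dimension. In analytic models it makes the $1/K$ dependence of the oracle-weighted iGroup estimator attainable up to logarithms.

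Several questions remain. The necessary record length $\log K$ and the sufficient length $\log^3K$ do not match, and we do not claim that the other logarithmic factors are sharp. Theorem \ref{thm:main} allows replicates of size up to $n/(C_0\Lambda)$, so it does not cover objective functions that need a full second record. The proofs use conditional independence within a record and do not cover time series. Finally, the fit in Theorem \ref{thm:unknown} is a nonconvex problem, and we have not studied its computation.

\renewcommand\refname{Bibliography}
\appendix
\section*{Proof of Theorem \ref{thm:diff}}
For a finite set $J$, write $\Delta_J[\pi]=\sum_{S\subseteq J}(-1)^{|J\setminus S|}\pi_S$. Let $F_j$ be the supremum of $(\E\|\Delta_{[j]}[\pi]\|_1^2)^{1/2}$ over all priors on the given Hellinger ball. Then $F_0=1$. We derive a recursion for $F_j$.

Put $J=[j]$ and define the following functions of $\theta$:
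$$L_i=\frac{p_\theta(X_i)}{p(X_i)},\qquad\xi_i=L_i-1,\qquad\gamma_i=(\sqrt{L_i}-1)^2.$$
Write $L_S,\xi_S,\gamma_S$ for their products over $i\in S$, and $\pi(\cdot)$ for integration in $\theta$. By independence,
\begin{equation}\label{eq:gamma}
\E\,\pi(\gamma_S)\leqslant\rho^{2|S|}.
\end{equation}
The normalizing constant $\pi(L_S)$ is almost surely finite. Bayes' formula reads
$$L_S\,\pi=\pi(L_S)\,\pi_S=\sum_{W\subseteq S}\pi(\xi_W)\,\pi_S,$$
and this also holds when $\pi(L_S)=0$. Multiply by $(-1)^{|J\setminus S|}$ and sum over $S\subseteq J$. Since $\pi_S=(\pi_W)_{S\setminus W}$, separating the term $W=\emptyset$ gives
\begin{equation}\label{eq:rec}
\Delta_J[\pi]=\xi_J\,\pi-\sum_{\emptyset\ne W\subseteq J}\pi(\xi_W)\,\Delta_{J\setminus W}[\pi_W].
\end{equation}

Suppose first that $\pi(\gamma_W)\leqslant1$ for all $W\subseteq J$. We have
$$\xi_i^2=\gamma_i(1+\sqrt{L_i})^2\leqslant\gamma_i(2+\sqrt{\gamma_i})^2\leqslant\gamma_i(6+3\gamma_i).$$
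By the Cauchy--Schwarz inequality and an expansion of the product,
$$\pi(|\xi_W|)^2\leqslant\pi(\gamma_W)\,\pi\Big(\prod_{i\in W}(6+3\gamma_i)\Big)\leqslant9^{|W|}\pi(\gamma_W).$$
We insert this bound in \eqref{eq:rec}.

Otherwise $\pi(\gamma_W)>1$ for some nonempty $W$. We then use the identity $\Delta_J[\pi]=\sum_{S\subseteq W}(-1)^{|W\setminus S|}\Delta_{J\setminus W}[\pi_S]$, and we may multiply the resulting bound by $\pi(\gamma_W)^{1/2}>1$. In both cases,
\begin{align*}
\|\Delta_J[\pi]\|_1\leqslant{}&3^j\pi(\gamma_J)^{1/2}\\
&+\sum_{\emptyset\ne W\subseteq J}\pi(\gamma_W)^{1/2}\Big(3^{|W|}\|\Delta_{J\setminus W}[\pi_W]\|_1+\sum_{S\subseteq W}\|\Delta_{J\setminus W}[\pi_S]\|_1\Big).
\end{align*}

Given $(X_i)_{i\in W}$, the number $\pi(\gamma_W)$ is fixed, and each $\pi_S$ with $S\subseteq W$ is either zero or a fixed prior on the same ball. The observations indexed by $J\setminus W$ are independent of these quantities. Minkowski's inequality and \eqref{eq:gamma} therefore give
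$$F_j\leqslant(3\rho)^j+\sum_{i=1}^j\binom ji(3^i+2^i)\rho^iF_{j-i}.$$
If the theorem holds for all orders below $j$, the right side is at most
$$j!\,(10\rho)^j\{0.3+(e^{0.3}-1)+(e^{0.2}-1)\}\leqslant j!\,(10\rho)^j.$$
This completes the induction. \qed

\section*{Proof of Theorem \ref{thm:main}}
We begin with a localization lemma. Let $\pi^{\theta,t}$ be $\pi$ conditioned on the ball $\mathcal B=\{\theta':h(p_{\theta'},p_\theta)\leqslant\rho_t\}$, or zero if this ball is $\pi$-null.

\begin{lem}\label{lem:loc}
Suppose Assumption \ref{as:dim} holds. Let $\theta\sim\pi$, let $X_1,\dots,X_N$ be independent with density $p_\theta$, where $N\geqslant\lceil n/2\rceil$, and let $\theta'$ be a fresh draw from $\pi_{[N]}$. Then for $t\geqslant0$,
$$P\{h(p_\theta,p_{\theta'})>\rho_t\}\leqslant2e^{-t},\qquad\E\|\pi_{[N]}-\pi^{\theta,t}_{[N]}\|_1^2\leqslant8e^{-t}.$$
\end{lem}
\begin{proof}
The pairs $(\theta,X)$ and $(\theta',X)$ have the same law. So each of $p_\theta$ and $p_{\theta'}$ is within $\rho_t/2$ of $p_{\tilde\theta}$ with probability at least $1-e^{-t}$. This proves the first bound, which says that $\E\,\pi_{[N]}(\mathcal B^c)\leqslant2e^{-t}$. The second follows from $\|\pi_{[N]}-\pi^{\theta,t}_{[N]}\|_1\leqslant2\pi_{[N]}(\mathcal B^c)$.
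\end{proof}

The bounds in the theorem are affine in $\epsilon^2$. It therefore suffices to prove them conditionally on $\bm z_0$, which we suppress. Put $N=n+r\leqslant2n$.

Let $\sigma=\pm1$ be a fair sign. Draw $\theta$ from $\pi$ if $\sigma=1$ and from $\pi'$ otherwise, and then draw $X_1,\dots,X_N$ from $p_\theta$. Let $\bar\pi$ be the law of $(\sigma,\theta)$. Theorem \ref{thm:diff} and Lemma \ref{lem:loc} apply to this enlarged parameter. If $f_s$ and $g_s$ are the marginals of $s$ observations under $\pi$ and $\pi'$, then
$$u_s=\E[\sigma\mid X_1,\dots,X_s]=\frac{f_s-g_s}{f_s+g_s},\qquad I_s=\E u_s^2=\frac12\int\frac{(f_s-g_s)^2}{f_s+g_s}.$$
By \eqref{eq:facts}, $I_s\leqslant h^2(f_s,g_s)\leqslant2I_s$. Our aim is to bound $I_N-I_n$.

Conditionally on $\theta$, a bounded function $v$ of $(\theta,X_1,\dots,X_N)$ has an orthogonal Hoeffding decomposition $v=\sum_{S\subseteq[N]}v_S$ in $L^2(p_\theta^{\otimes N})$ \citep{es}. Let $\|\cdot\|$ be the $L^2$ norm under the joint law, and put
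$$\mathcal E(v)=\sum_S|S|\,\|v_S\|^2.$$
The functional $\mathcal E^{1/2}$ is a seminorm, bounded by $\sqrt N\|\cdot\|$.

\medskip\noindent{\bf Step 1: localized posterior means have low degree.}
Let $v^t=\int\sigma\,d\bar\pi^{\theta,t}_{[N]}$. By Lemma \ref{lem:loc},
\begin{equation}\label{eq:close}
\|u_N-v^t\|^2\leqslant8e^{-t}.
\end{equation}
Let $E_i$ integrate out $X_i$ under $p_\theta$. For $|J|=j$, the operator $P_J=\prod_{i\in J}(\mathrm{Id}-E_i)$ is the orthogonal projection on the components with $S\supseteq J$. It annihilates any function that does not depend on some $X_i$ with $i\in J$. Hence
$$P_Jv^t=P_J\int\sigma\,d\Delta_J\big[\bar\pi^{\theta,t}_{[N]\setminus J}\big].$$
Apply Theorem \ref{thm:diff} with $p=p_\theta$, conditionally on $\theta$ and on the observations outside $J$. This gives $\|P_Jv^t\|\leqslant j!(10\rho_t)^j$. Summing the squares over $J$,
\begin{equation}\label{eq:mom}
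\sum_S\binom{|S|}{j}\|v^t_S\|^2\leqslant\binom Nj(j!)^2(10\rho_t)^{2j}\leqslant j!\,w_t^j,\qquad w_t=800A(D+t).
\end{equation}
Let $\Gamma=e\ell^2w_t$. If $|S|>\Gamma$, then $|S|\leqslant\Gamma^{1-\ell}|S|^\ell\leqslant\Gamma^{1-\ell}\ell^\ell\binom{|S|}\ell$. So \eqref{eq:mom} with $j=\ell$ yields
\begin{equation}\label{eq:bern}
\mathcal E(v^t)\leqslant\Gamma\|v^t\|^2+\Gamma(\ell^2w_t/\Gamma)^\ell=e\ell^2w_t\,(\|v^t\|^2+e^{-\ell}).
\end{equation}

\medskip\noindent{\bf Step 2: removing the localization.}
Put $t_i=2(\ell+i)$ and $d_i=v^{t_{i+1}}-v^{t_i}$ for $i\geqslant0$. By \eqref{eq:close}, $u_N=v^{t_0}+\sum_id_i$ in $L^2$ and $\|d_i\|\leqslant6e^{-\ell-i}$. By \eqref{eq:mom} with $j=1,2$, we have $\sum_S|S|^2\|v_S^t\|^2\leqslant5w_t^2$. The Cauchy--Schwarz inequality gives
$$\mathcal E(d_i)\leqslant\|d_i\|\Big(\sum_S|S|^2\|(d_i)_S\|^2\Big)^{1/2}\leqslant C(D+\ell+i)e^{-\ell-i}.$$
Summing the square roots shows that $\mathcal E(u_N-v^{t_0})\leqslant C(D+\ell)e^{-\ell}$. Together with \eqref{eq:close} and \eqref{eq:bern} at $t_0$, this gives
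\begin{equation}\label{eq:energy}
\mathcal E(u_N)\leqslant C\Lambda(I_N+e^{-\ell}).
\end{equation}

\medskip\noindent{\bf Step 3: the last $r$ observations.}
Let $X=(X_1,\dots,X_n)$. Let $\mu(\theta)$ and $V(\theta)$ be the mean and variance of $u_N$ given $(X,\theta)$. Since $u_N$ is symmetric in its $N$ arguments,
$$\E V(\theta)=\sum_{S\not\subseteq[n]}\|(u_N)_S\|^2\leqslant\sum_{i>n}\sum_{S\ni i}\|(u_N)_S\|^2=\frac rN\,\mathcal E(u_N).$$
Let $\theta'$ be a fresh posterior draw given $X$. Since $u_n=\E[u_N\mid X]$,
$$I_N-I_n=\E(u_N-u_n)^2=\E V(\theta)+\tfrac12\E\{\mu(\theta)-\mu(\theta')\}^2.$$
If $rh^2(p_\theta,p_{\theta'})\leqslant1/4$, then $\min(p_\theta^{\otimes r},p_{\theta'}^{\otimes r})$ has mass at least $1/2$, by \eqref{eq:facts}. Integrate the inequality
$$\{\mu(\theta)-\mu(\theta')\}^2\leqslant2\{u_N-\mu(\theta)\}^2+2\{u_N-\mu(\theta')\}^2$$
against this minimum. It follows that the left side is at most $4V(\theta)+4V(\theta')$. In every case it is at most $4$. Thus
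$$I_N-I_n\leqslant5\,\E V(\theta)+2P\{rh^2(p_\theta,p_{\theta'})>1/4\}.$$
We bound the probability by Lemma \ref{lem:loc} with $t=n/(16Ar)-D$. If $C_0\geqslant32A$, then $t\geqslant\ell+n/(32Ar)$, so the probability is at most $64A(r/n)e^{-\ell}$. By \eqref{eq:energy},
$$I_N-I_n\leqslant C_1\frac{r\Lambda}n(I_N+e^{-\ell}),$$
where $C_1$ depends only on $A$. Taking also $C_0\geqslant2C_1$, we conclude that
\begin{equation}\label{eq:step}
I_N\leqslant2I_n+e^{-\ell},\qquad I_N-I_n\leqslant2C_1\frac{r\Lambda}n(\epsilon^2+e^{-\ell}).
\end{equation}
The first inequality proves the last assertion of the theorem.

\medskip\noindent{\bf Step 4: the predictive densities.}
Write $m=m_\pi$, $m'=m_{\pi'}$, $\alpha=f_n/(f_n+g_n)$ and $\bar m=\alpha m+(1-\alpha)m'$. Given $X$, the last $r$ observations have density $\bar m$, and $u_N-u_n=2\alpha(1-\alpha)(m-m')/\bar m$. Since $\bar m\leqslant m+m'$,
$$\E[(u_N-u_n)^2\mid X]\geqslant4\alpha^2(1-\alpha)^2h^2(m,m').$$
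On $G=\{|u_n|\leqslant1/2\}$ we have $\alpha(1-\alpha)\geqslant3/16$. The density of $X$ is $(f_n+g_n)/2\geqslant f_n/2$. Therefore
\begin{equation}\label{eq:G}
\int_Gh^2(m,m')f_n\leqslant15(I_N-I_n),\qquad\int_{G^c}f_n\leqslant8I_n\leqslant8\epsilon^2,
\end{equation}
the second bound by Markov's inequality. With \eqref{eq:step}, this proves the unregularized assertion.

\medskip\noindent{\bf Step 5: the regularization.}
Expectations are now taken under $\pi$. Put $\eta=(h(m,\tilde p)-b)_+$. By convexity, $h^2(m,\tilde p)\leqslant r\,\E[h^2(p_\theta,p_{\tilde\theta})\mid X]$. Jensen's inequality and Assumption \ref{as:dim} then give
$$\E\eta^2\leqslant\E\big(rh^2(p_\theta,p_{\tilde\theta})-b^2\big)_+\leqslant(rA/n)e^{-\ell}.$$
Since $m^\dagger_{\pi'}$ is always within $2b$ of $\tilde p$, we have $h(m^\dagger_{\pi'},m)\leqslant3b+\eta$. On $G$ we also have $h(m^\dagger_{\pi'},m)\leqslant h(m',m)+2\eta$. Indeed, if the second case of \eqref{eq:guard} occurs, then $h(m',m)\geqslant b-\eta$ while $h(\tilde p,m)\leqslant b+\eta$. Hence
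$$R(m^\dagger_{\pi'})\leqslant2\int_Gh^2(m,m')f_n+18b^2\int_{G^c}f_n+8\,\E\eta^2.$$
Now \eqref{eq:main} follows from \eqref{eq:step} and \eqref{eq:G}. \qed

\section*{Proof of Theorem \ref{thm:mle}}
We use the bracketing argument of \citet{ws} at a single scale. Write $\epsilon^2(\pi')$ for the quantity in Theorem \ref{thm:main}. Suppose that a bracket $U$ dominates some $f_{\pi'}$ with $\epsilon^2(\pi')>s$. From $\sqrt U\leqslant\sqrt{f_{\pi'}}+\sqrt{U-f_{\pi'}}$ and the Cauchy--Schwarz inequality,
$$\E\sqrt{(U/f_\pi)(\bm x_1,\bm z_1)}\leqslant1-s/2+1/K.$$
If $\epsilon^2(\hat\pi)>s$, then one such bracket satisfies $\prod_{k=1}^K\sqrt{(U/f_\pi)(\bm x_k,\bm z_k)}\geqslant e^{-1/2}$. Markov's inequality and a union bound give
$$P\{\epsilon^2(\hat\pi)>s\}\leqslant\exp(H+3/2-Ks/2).$$
Thus $\E\,\epsilon^2(\hat\pi)\leqslant(2H+5)/K$. Since $\hat\pi$ is independent of individual $0$, we may apply Theorem \ref{thm:main} conditionally on $\hat\pi$. The result follows from $e^{-\ell}\leqslant1/K$. \qed

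\section*{Proof of Theorem \ref{thm:known}}
{\bf Upper bound.} Cauchy's estimate gives $\|p_\theta-p_{\theta'}\|_1\leqslant C|\theta-\theta'|$. The model is therefore covered by $(Cn)^d$ Hellinger balls of radius $n^{-1/2}$. So Assumption \ref{as:dim} holds with $D=C\log n$, and $\Lambda\leqslant C\ell^3$.

We bound $H$ by matching moments, as \citet{gv} do for normal mixtures. Put $\delta_n=\delta/(2\sqrt{dn})$. Partition $[0,\lambda]^d$ into at most $CQ$ cubes $\mathcal C_a$ with centers $c_a$ and sides at most $\delta_n$. Let $U_a(\bm x)$ be the average of $|p_\zeta^{\otimes n}(\bm x)|$ over the torus $\{\zeta:|\zeta_i-c_{a,i}|=\delta_n\text{ for all }i\}$. By Assumption \ref{as:an}, $\int U_a\leqslant e^{B\delta^2/4}$. Taylor expansion on each cube gives
$$f_\pi=\sum_a\sum_{\alpha\in\mathbb N_0^d}b_{a,\alpha}\,\mu_{a,\alpha},\qquad\mu_{a,\alpha}=\int_{\mathcal C_a}\Big(\frac{\theta-c_a}{\delta_n}\Big)^\alpha\pi(d\theta).$$
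Here $|\mu_{a,\alpha}|\leqslant2^{-|\alpha|}$. The functions $b_{a,\alpha}$ do not depend on $\pi$, and Cauchy's formula gives $|b_{a,\alpha}|\leqslant U_a$.

Classify the priors by rounding each $\mu_{a,\alpha}$ with $\max_i\alpha_i<q$ down to a multiple of $2^{-q}$. There are at most $\exp(CQq^{d+1})$ classes. Within a class,
$$|f_\pi-f_{\pi'}|\leqslant(q^d+d2^{d+1})2^{-q}\sum_aU_a.$$
For $q=\lceil C\ell\rceil$ the right side has integral at most $K^{-3}$, because $Q\leqslant K$. Adding it to one marginal from each class produces the required brackets. Hence $H\leqslant CQ\ell^{d+1}$, and Theorem \ref{thm:mle} gives the upper bound.

\medskip\noindent{\bf Lower bound.} We use Assouad's method. Let $c_1,\dots,c_{Q'}$ be the points of the lattice $\beta\sqrt{\ell/n}\,\mathbb Z^d$ that lie in $[0,\lambda/2]^d$, where $\beta\geqslant1$ is a large constant. Then $cQ\ell^{-d/2}\leqslant Q'\leqslant Q$. We may assume $B\geqslant1$. Put $\eta^2=Q'/(8B^2nK)$. For $\omega\in\{0,1\}^{Q'}$, let $\pi_\omega$ be uniform on the points $c_a+\omega_a\eta\,e_1$, where $e_1$ is the first unit vector. These points lie in $[0,\lambda]^d$ and are at least $\frac12\beta\sqrt{\ell/n}$ apart.

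Reveal the label $a$ of every individual. Condition on the label $a$ of individual $0$ and on all coordinates of $\omega$ except $\omega_a$. The two possible laws of the data have squared Hellinger distance at most $(1+K/Q')nB^2\eta^2\leqslant1/4$, so they share mass at least $1/2$. The two possible values of $p_{\theta_0}^{\otimes r}$ are at Hellinger distance at least $\eta/B$. Averaging over $\omega$ shows that for every $\hat m$ there is an $\omega$ with
$$\E\,h^2(\hat m,p_{\theta_0}^{\otimes r})\geqslant\eta^2/(8B^2).$$
In the same way, every estimator of the first coordinate of $\theta_0$ has risk at least $\eta^2/8$ for some $\omega$.

The oracle does much better. Let $\theta'$ be a posterior draw given $\bm x_0$, and let $P_a$ be the density of a record at atom $a$. Then
$$P(\theta'\ne\theta_0)=\frac1{Q'}\sum_{a\ne a'}\int\frac{P_aP_{a'}}{\sum_iP_i}\leqslant Q'\max_{a\ne a'}\int\sqrt{P_aP_{a'}}\leqslant Q'e^{-\beta^2\ell/(8B^2)}.$$
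For $\beta=5B$ this is at most $Q'K^{-3}\leqslant8B^2\eta^2/K$, since $n\leqslant K$. By convexity, both $\E\,h^2(m_{\pi_\omega},p_{\theta_0}^{\otimes r})$ and the Bayes risk for the first coordinate are at most $2P(\theta'\ne\theta_0)$. Since $K\geqslant n\geqslant C$, they are negligible compared with the preceding lower bounds. The triangle inequality gives $R(\hat m)\geqslant c\eta^2$. Subtracting the Bayes risk gives the same bound for the regret. \qed

\section*{Proof of Theorem \ref{thm:unknown}}
We first check that the members of $\mathcal L$ satisfy Assumption \ref{as:an} with common constants. By the identity theorem, $p_\zeta(x)$ is real for real $\zeta$ and $\int_0^1p_\zeta=1$. By Cauchy's estimates, on a smaller fixed neighborhood we have $\mathrm{Re}\,p_\zeta\geqslant1/(2B)$ and $|\mathrm{Im}\,p_\zeta|\leqslant C|\mathrm{Im}\,\zeta|$. There $|p_\zeta|\leqslant\mathrm{Re}\,p_\zeta+B(\mathrm{Im}\,p_\zeta)^2$, and so $\int|p_\zeta|\leqslant1+C|\mathrm{Im}\,\zeta|^2$.

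Functions that are holomorphic and uniformly bounded on a fixed complex neighborhood of $[0,1]^k$ have $\eta$-entropy $O(\log^{k+1}(1/\eta))$ in the supremum norm on $[0,1]^k$ \citep{kt}. With $k=1$, this shows that the enlarged model satisfies Assumption \ref{as:dim} with $D=C\log^2n$. Thus $\Lambda\leqslant C\ell^4$. The condition $n\geqslant C_0r\ell^2(D+\ell)$ follows from $n\geqslant C\ell^3$ with $C$ large, because $\log^2n=O(n^{1/3})$.

With $k=d+1$, we obtain a subset of $\mathcal L$ of size $\exp(C\ell^{d+2})$ such that every $p\in\mathcal L$ satisfies $p\leqslant(1+K^{-5})p'$ for some $p'$ in the subset. Take the brackets constructed for each such $p'$ in the previous proof, and multiply them by $(1+K^{-5})^n$. Since $n\leqslant K$, their integrals are at most $1+K^{-2}$. They dominate all the marginals from $\mathcal G$. Hence $H\leqslant CQ\ell^{d+2}$, and Theorem \ref{thm:mle} completes the proof. \qed

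\section*{Proof of Theorem \ref{thm:free}}
Replacing each $\hat\Theta^{(s)}$ in \eqref{eq:extrap} by $\Theta^{(s)}$ changes the estimator by at most $2^j\epsilon_K$ in $L^2$. Condition on $\bm z_0$. The difference between $\Theta_0$ and the resulting estimator is
$$\sum_{U\subseteq J}(-1)^{|U|}\int\psi\,d\pi_{[n]\setminus U},\qquad\psi(\theta)=\tau(\theta)-\tau(\theta_0).$$
The centering by $\tau(\theta_0)$ is allowed because the signs sum to zero. We have $|\psi|\leqslant2$ everywhere. By \eqref{eq:facts}, $|\psi|\leqslant2\rho_t$ on the Hellinger ball of radius $\rho_t$ around $p_{\theta_0}$.

By Lemma \ref{lem:loc}, replacing $\pi$ by $\pi^{\theta_0,t}$ changes each of the $2^j$ terms by at most $2\sqrt8\,e^{-t/2}\leqslant6e^{-t/2}$ in $L^2$. The sum then becomes $\int\psi\,d\Delta_J[\pi^{\theta_0,t}_{[n]\setminus J}]$. By Theorem \ref{thm:diff}, its $L^2$ norm is at most $2\rho_t\,j!(10\rho_t)^j$. This proves the displayed bound.

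The regret equals $\E(\hat\theta_0^{[j]}-\Theta_0)^2$. The first limiting bound follows by taking $t=(j+1)\log n$. For the second, take $t=4j$. If $n\geqslant Cj^2(D+j)$, then $10j\rho_t\leqslant1/e$, and the last two terms of the bound sum to at most $7e^{-j}$. \qed

\section*{Proof of Theorem \ref{thm:floor}}
(i) Where $f_{\pi'}=0$, let $m_{\pi'}$ be any density. Let $J$ be the last $j$ indices of $[n+1]$, on which $\tilde\theta$ does not depend. The function
$$\prod_{i\notin J}p_\theta(x_i)\prod_{i\in J}\{p_\theta(x_i)-p_{\tilde\theta}(x_i)\}$$
has $L^1$ norm $\E_\theta\|p_\theta-p_{\tilde\theta}\|_1^j$. By Assumption \ref{as:dim}, $nh^2(p_\theta,p_{\tilde\theta})/A$ is stochastically smaller than $D$ plus a standard exponential variable, so its $L^j$ norm is at most $D+j$. Hence $\E_\theta\|p_\theta-p_{\tilde\theta}\|_1^j\leqslant\rho_j^{\,j}$.

Integrate the function against $\pi-\pi'$ and expand the product over $J$. In the notation of the proof of Theorem \ref{thm:main}, one term is $f_{n+1}-g_{n+1}$. Each of the other $2^j-1$ terms has norm $\|f_s-g_s\|_1\leqslant\|f_n-g_n\|_1$ for some $s\leqslant n$. Thus
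$$\|f_{n+1}-g_{n+1}\|_1\leqslant(2^j-1)\|f_n-g_n\|_1+2\rho_j^{\,j}.$$
The inequality follows from $h^2\leqslant\|\cdot\|_1$ and the identity
$$f_n(m_\pi-m_{\pi'})=(f_{n+1}-g_{n+1})-(f_n-g_n)m_{\pi'}.$$
For the last claim we may assume $n\geqslant32A$. Take $j=\lfloor n/(32A)\rfloor$, so that $\rho_j\leqslant1/2$.

\medskip\noindent
(ii) Give mass $2^{-n}\binom{n+1}i$ to the point $1/4+i/(2n+2)$, for $0\leqslant i\leqslant n+1$. The even indices form a prior $\pi$ and the odd indices form a prior $\pi'$. A finite difference of order $n+1$ annihilates polynomials of degree at most $n$, so $f_\pi=f_{\pi'}$. The moments of order $n+1$ differ by
$$\eta=\frac{2^{-n}(n+1)!}{(2n+2)^{n+1}}\geqslant2(4e)^{-n-1}.$$
Let $s\leqslant1$ be the common probability that $\bm x_0=(1,\dots,1)$. On this event the two posterior means differ by $\eta/s$. The whole data set has the same law under both priors. So the average of the two regrets is at least $s(\eta/s)^2/4\geqslant\eta^2/4$.

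\medskip\noindent
(iii) Choose a prime $q\in[n^2,2n^2]$. For a polynomial $\theta$ over $\mathbb F_q$ of degree at most $n$, let $p_\theta$ be uniform on its graph in $\mathbb F_q^2$. Let $\pi$ and $\pi'$ be uniform on the polynomials whose coefficient of degree $n$ is $0$ and $1$, respectively. Under either prior, the values at any $n$ distinct points are independent and uniform. Hence $f_\pi=f_{\pi'}$.

With probability at least $1/2$, the $n$ abscissae in $\bm x_0$ are distinct. Each posterior is then a point mass, and the two polynomials agree at exactly $n$ points. So $h^2(m_\pi,m_{\pi'})=2-2n/q\geqslant1$. By the triangle inequality, the average of $R(\hat m)$ over the two priors is at least $1/8$. \qed

\section*{Proof of Proposition \ref{prop:risk}}
The other individuals are independent of individual $0$. Hence the regret is $\E\,\eta$, where $\eta=\int g\,m_\pi$ and $g=M(\hat a,\cdot)-M(\Theta_0,\cdot)$. Write $h=h(\hat m,m_\pi)$.

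In case (i), $\eta=\{\int T(\hat m-m_\pi)\}^2\leqslant4Vh^2$ by \eqref{eq:facts}. In case (ii), $|g|\leqslant1$ and $\int g\,\hat m\leqslant0$, so $\eta\leqslant\int g(m_\pi-\hat m)\leqslant2h$. Under the additional condition, the identity
$$m_\pi-\hat m=2\sqrt{m_\pi}\big(\sqrt{m_\pi}-\sqrt{\hat m}\big)-\big(\sqrt{m_\pi}-\sqrt{\hat m}\big)^2$$
gives $\eta\leqslant2h\sqrt{\kappa\eta}+h^2\leqslant\eta/2+(2\kappa+1)h^2$. Taking expectations proves all the claims. \qed

\end{document}
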